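# Nondifferentiable Long-Run Costs for Two Quasi-Dynamic Traffic Light Controllers in Tandem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the long-run cost of a quasi-dynamic traffic light controller has a gradient with respect to its queue thresholds. We use the flow model with constant external demand. For a single intersection with enough capacity, every trajectory becomes periodic after finitely many switches, and the cost is piecewise rational apart from explicit borderline cases. For two intersections in tandem, we exhibit an open set of parameters, with the downstream side road loaded below one fifth, and an invariant family of states on which the downstream light is chaotic near a critical value of its main-road threshold. Just below this value, the long-run cost is a polynomial in the threshold. On an interval just above it, the cost is continuous, but its points of differentiability form a set of Hausdorff dimension zero and its local minima in that threshold are dense. Infinitesimal Perturbation Analysis (IPA) remains unbiased at almost every threshold on each finite horizon, yet the integral of the absolute value of its mean over any subinterval diverges with the horizon.

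## 1. Introduction

In the Traffic Light Control (TLC) problem, green time is divided among competing roads so as to keep their queues short. One approach is to fix a parametric controller and tune it with gradient estimates computed along observed trajectories. The IPA calculus for hybrid systems of Cassandras et al. (2010) supplies such estimates. Geng and Cassandras (2012) applied it to the cycle lengths of two lights in tandem. Geng and Cassandras (2013) introduced a *quasi-dynamic* controller, which observes only whether each queue is above or below a threshold, and Fleck and Cassandras (2014) derived IPA estimators with respect to the thresholds themselves. They tuned one intersection using runs of 5000 light switches and proposed an extension to networks, a direction later pursued by Chen and Cassandras (2023).

Tuning on long runs raises a question which, to our knowledge, has not been examined: is the long-run cost of this controller differentiable in its thresholds? We show that, under constant demand, the answer changes between one intersection and two. One intersection with enough capacity always locks onto a periodic cycle (Theorem 1). When its platoons feed a second intersection satisfying Assumption 1 below, there is an interval of thresholds on which the cost is continuous but has no derivative outside a set of Hausdorff dimension zero (Theorem 2). The obstacle lies in the objective, so a change of estimator cannot remove it.

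Convergence to a periodic regime was proved for fixed-time signals by Muralidharan et al. (2015). Chaos is known for other switching rules, including the three-buffer systems of Chase et al. (1993) and Horn and Ramadge (1993) and the two-queue allocation rule of Feichtinger et al. (1994). Lämmer and Helbing (2008) review its relevance to traffic lights. Chaos alone does not answer our question: the tandem is chaotic on both sides of its critical threshold, and its cost is a polynomial on one side.

The closest mathematical results concern the failure of linear response for piecewise expanding maps. Keller (1982) and Keller et al. (2008) established a modulus of continuity $|h|\log(1/|h|)$ for long-run averages, and Baladi (2007) gave non-Lipschitz examples. For transversal families of mixing *unimodal* maps and observables of nonzero variance, de Lima and Smania (2018) proved that the average is not Lipschitz on any set of positive measure. A recent preprint (arXiv:2612.32647) obtains a law of the iterated logarithm in the unimodal setting.

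These unimodal theorems do not apply here. The map generated by the controller has two turning points, whose contributions have equal weight and opposite sign, and the main step of our proof is to rule out their cancellation. For this family we also obtain an exceptional set of dimension zero, rather than only of measure zero.

Section 2 describes the model. Section 3 analyzes first one intersection and then the tandem. Section 4 gives a numerical instance of the assumptions, and Section 5 concludes.

## 2. Problem Formulation

An intersection has two roads $n=1,2$, and $\bar n$ denotes the road other than $n$. Road $n$ has a constant departure rate $h_n$, an arrival rate $\alpha_n(t)<h_n$, and a queue content $x_n(t)$ satisfying

$$
\dot x_n=\begin{cases}\alpha_n(t)&\text{if road } n \text{ is RED},\\ \alpha_n(t)-h_n&\text{if road } n \text{ is GREEN and } x_n>0,\\ 0&\text{otherwise.}\end{cases}
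$$

The controller has thresholds $s_n>0$ and GREEN bounds $0<\theta_{n,\min}<\theta_{n,\max}$. Since a queue cannot grow during GREEN or shrink during RED, Rules 1–4 of Fleck and Cassandras (2014) reduce to the following.

**Switching rule.** The GREEN of road $n$ passes to road $\bar n$ as soon as it has lasted at least $\theta_{n,\min}$ and both $x_n\le s_n$ and $x_{\bar n}\ge s_{\bar n}$ hold. It passes in any case once it has lasted $\theta_{n,\max}$.

For weights $w_n>0$ and a starting time $t_0$, the sample function, the finite-horizon cost and the long-run cost are

$$
L_T=\frac1T\int_{t_0}^{t_0+T}\sum_{n=1}^2w_nx_n(t)\,dt,\qquad J_T=E[L_T],\qquad J=\lim_{T\to\infty}J_T .
$$

The IPA estimator is the sample derivative $dL_T/ds_n$.

In the *tandem*, a main road (road 1) crosses two intersections, each with its own side road (road 2) and its own controller. External arrival rates and the transit time are constant, and there is no turning or blocking. We take the upstream intersection to be in a periodic regime in which its main queue never empties. Theorem 1 will show that, for an open set of parameters, such a regime is reached in finite time from every initial state.

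Let $P$, $R$ and $q$ be the upstream period, main-road RED length and main-road departure rate. With a suitable time origin, the downstream main road receives

$$
\alpha_1(t)=\begin{cases}0&\text{if } t \bmod P\in[0,R),\\ q&\text{otherwise.}\end{cases}\tag{1}
$$

All other symbols in the tandem refer to the downstream intersection. In particular, $h_1>q$. The upstream cost does not depend on the downstream thresholds and is omitted. Fix a positive integer $\nu$ and set

$$
K=\frac{h_2}{\alpha_2},\qquad \Lambda=K-1,\qquad \ell=\frac{q}{h_1-q},
$$

$$
a^*=\frac{\nu P-K\theta_{2,\min}}{\Lambda},\qquad b^*=\theta_{2,\min}+a^*-R,\qquad s^*=qb^* .
$$

*Assumption 1:*

- (a) $K>5$, $\;0<a^*<R$, and $(K-2)a^*<b^*$.
- (b) $R+(1+\ell)b^*<P$ and $\max\{\ell b^*,\theta_{1,\min}\}<\Lambda\theta_{2,\min}$.
- (c) $b^*+R<\theta_{2,\max}$ and $\Lambda(b^*+R)<\min\{\theta_{1,\max},s_2/\alpha_2\}$.
- (d) $w_1qR(K-2)\ne w_2\Lambda\alpha_2a^*$.

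These conditions are open, and Section 4 shows that they can be met. Conditions (b) and (c) will ensure that the main queue clears in every cycle, the side queue never clears, and no GREEN reaches its maximum. Condition (d) excludes one ratio of weights.

We vary $s_1$ near $s^*$ with everything else fixed. The downstream intersection starts with $x(t_0)=(0,s_2)$ at an instant $t_0$ when the main road turns RED. We take $t_0$ uniform on $[0,a^*/2]$. This offset is the only randomness in the model.

## 3. Long-Run Analysis

### 3.1 A Single Intersection

Let the arrival rates be constant and positive. Write $[v]_n$ for the projection of $v$ onto $[\theta_{n,\min},\theta_{n,\max}]$, and put

$$
k_n=\frac{\alpha_n}{h_n-\alpha_n},\qquad b_n=\frac{s_n}{\alpha_n},\qquad \hat g_n=[b_{\bar n}]_n .
$$

By *enough capacity* we mean

$$
k_1k_2<1,\qquad \theta_{n,\max}>k_n\theta_{\bar n,\min},\quad n=1,2.\tag{2}
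$$

The first inequality is equivalent to $\alpha_1/h_1+\alpha_2/h_2<1$.

*Theorem 1:* Under (2), for all thresholds and initial states, the trajectory is periodic after finitely many switches, with one GREEN per road in each period. If $g_n$ is the length of that GREEN and $\alpha_nr_n$ is the content of queue $n$ at its end, then

$$
J=\sum_{n=1}^2w_n\alpha_n\left(r_n+\frac{(1+k_n)g_{\bar n}^2}{2(g_1+g_2)}\right).\tag{3}
$$

Suppose also that $\hat g_n\ne k_n\hat g_{\bar n}$ and $\hat g_n\ne k_n\theta_{\bar n,\min}$ for $n=1,2$. Then the cycle does not depend on the initial state and is given as follows.

- (i) If $\hat g_n>k_n\hat g_{\bar n}$ for both $n$, then $g_n=\hat g_n$ and $r_n=0$ for both $n$.
- (ii) If $k_n\theta_{\bar n,\min}<\hat g_n<k_n\hat g_{\bar n}$, then $g_n=\hat g_n$, $g_{\bar n}=\hat g_n/k_n$, $r_n=b_n-g_{\bar n}>0$ and $r_{\bar n}=0$.
- (iii) If $\hat g_n<k_n\theta_{\bar n,\min}$, then $g_{\bar n}=\theta_{\bar n,\min}$, $g_n=k_ng_{\bar n}$, $r_n=b_n$ and $r_{\bar n}=0$.

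**Proof**: Let $y_n=x_n/\alpha_n$. A GREEN of road $n$ starting from $y$ lasts

$$
g=\big[\max\{k_n(y_n-b_n),\,b_{\bar n}-y_{\bar n}\}\big]_n\tag{4}
$$

and replaces $(y_n,y_{\bar n})$ by $((y_n-g/k_n)^+,\,y_{\bar n}+g)$. If it empties queue $n$, then $g>k_n(y_n-b_n)$, and so $g=[b_{\bar n}-y_{\bar n}]_n$.

1\. *Eventual monotonicity.* We use an argument for planar monotone maps that goes back to de Mottoni and Schiaffino (1981). Put $e=k_ny_n+y_{\bar n}$. With med denoting the median,

$$
y_{\bar n}+g=\operatorname{med}\{y_{\bar n}+\theta_{n,\min},\ \max(e-k_nb_n,b_{\bar n}),\ y_{\bar n}+\theta_{n,\max}\},
$$

$$
k_ny_n-g=\operatorname{med}\{k_ny_n-\theta_{n,\max},\ \min(k_nb_n,e-b_{\bar n}),\ k_ny_n-\theta_{n,\min}\}.
$$

Thus each new coordinate is a nondecreasing function of its old value and of $e$. In particular, the map preserves the coordinatewise order.

Moreover, if the difference of two states has coordinates of opposite signs, these signs cannot both be strictly reversed: a coordinate whose difference agrees weakly in sign with that of $e$ keeps its weak sign. Hence the differences between the states at the starts of successive cycles either become ordered and stay so, or keep one mixed sign pattern forever. In both cases each coordinate is eventually monotone.

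2\. *Convergence.* Sample at the starts of the GREENs of road $n$, and suppose that $y_n\to\infty$. Eventually these GREENs last $\theta_{n,\max}$, and the others last $[k_{\bar n}(y_{\bar n}+\theta_{n,\max}-b_{\bar n})]_{\bar n}$. By step 1, the latter has a limit $g^*$.

Divergence of $y_n$ requires $g^*\ge\theta_{n,\max}/k_n>\theta_{\bar n,\min}$. Therefore queue $\bar n$ eventually ends each GREEN at or above its threshold. The increment of $y_{\bar n}$ per cycle then tends to

$$
\theta_{n,\max}-g^*/k_{\bar n}\le\theta_{n,\max}\big(1-1/(k_1k_2)\big)<0,
$$

which is impossible. So the sampled state converges to a fixed point of the cycle map.

3\. *Finite time.* In the limit cycle, $g_n\ge k_ng_{\bar n}$ for both $n$. Since $k_1k_2<1$, one inequality is strict, say for $n=1$. Queue 1 then empties strictly before the end of its GREEN in the limit cycle, and hence in all late cycles.

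In these cycles, the value $v$ of $y_2$ at the end of the GREEN of road 1 evolves under the composition of

$$
v\mapsto\big(v-[\max\{k_2(v-b_2),b_1\}]_2/k_2\big)^+\qquad\text{and}\qquad v\mapsto v+[b_2-v]_1 .
$$

Both maps are continuous and have finitely many affine pieces, with slopes 0 or 1. On each side of a fixed point, their composition is therefore locally constant or locally the identity. A convergent orbit is thus eventually constant. Integrating the queue contents over one period gives (3).

4\. *The cycle.* If $r_1=r_2=0$, then $g_n=\hat g_n$ for both $n$, and we are in case (i). If $r_n>0$, then $g_n=k_ng_{\bar n}$ and $r_{\bar n}=0$. By (4),

$$
g_{\bar n}=[b_n-r_n]_{\bar n}\le\hat g_{\bar n},\qquad g_n=\max\{\hat g_n,\ [g_n+k_n(r_n-b_n)]_n\}.
$$

Hence $\hat g_n<k_n\hat g_{\bar n}$, which can hold for at most one $n$.

If $g_n=\hat g_n$, then $\theta_{\bar n,\min}<g_{\bar n}<\hat g_{\bar n}$, which gives (ii). If $g_n>\hat g_n$, then $r_n\ge b_n$, so $g_{\bar n}=\theta_{\bar n,\min}$. Now (2) gives $g_n<\theta_{n,\max}$, which forces $r_n=b_n$. This is (iii). ∎

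In cases (ii) and (iii) with $n=1$, the main queue never empties, and the output of the intersection has the form (1).

### 3.2 Event Times in the Tandem

From now on Assumption 1 is in force. Define

$$
b=\frac{s_1}{q},\qquad a=K(b+R)-\nu P=a^*+K(b-b^*),\qquad c=\frac{b+R-\theta_{2,\min}}{a}=\frac{a^*+b-b^*}{a}.
$$

Near $s^*$, the map $s_1\mapsto c$ is a decreasing diffeomorphism, and $c=1$ at $s_1=s^*$. We write $z^\pm=\max\{\pm z,0\}$.

*Lemma 1:* Let $s_1$ be close enough to $s^*$. Suppose that the main road turns RED with $x=(0,s_2)$ at time $j\nu P+az$, where $j$ is an integer and $z\in[2-K,1]$. Then it next turns RED, again with $x=(0,s_2)$, at time $(j+1)\nu P+af_c(z)$, where

$$
f_c(z)=z+1-K\min\{z^+,c\}\in[2-K,1].\tag{5}
$$

The integral of $w_1x_1+w_2x_2$ over this cycle is

$$
\varphi_c(z)=w_1q\Big(\tfrac{1+\ell}{2}\,p^2+Raz^-\Big)+w_2Kg\Big(s_2-\tfrac12\Lambda\alpha_2g\Big),\tag{6}
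$$

where $p=b+a(z-c)^+$ and $g=b+R-a\min\{z^+,c\}$.

**Proof**: Take $j=0$ and $t=az$. The strict inequalities of Assumption 1 persist near $s^*$. By (a) and (b), $-b<t<R$ and $b<P-R$. So the main queue reaches $s_1$ after a time $b+R-t^+$. The side GREEN therefore lasts $\max\{\theta_{2,\min},b+R-t^+\}=g$, which is less than $\theta_{2,\max}$ by (c).

During this GREEN the side queue falls by $\Lambda\alpha_2g<s_2$. It then needs a time $\Lambda g$ to return to $s_2$. The main GREEN starts no later than $R+p$, with content $qp$. By (b), the main queue clears after a time $\ell p<\Lambda g$, before the platoon ends. Since $\theta_{1,\min}<\Lambda g<\theta_{1,\max}$, the main GREEN lasts exactly $\Lambda g$.

The cycle thus ends at $t+Kg=\nu P+af_c(z)$. Invariance of $[2-K,1]$ follows from (5), since $Kc\ge1$. The main queue contributes the area $qp^2/2+qRt^-$ during RED and $q\ell p^2/2$ during GREEN. The side queue has mean $s_2-\Lambda\alpha_2g/2$ over a time $Kg$. This gives (6). ∎

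The lemma shows how perturbations are amplified. For $0<z<c$, the end of the side GREEN is set by the next platoon. Starting that GREEN one unit later shortens it by one unit, and shortens the following main GREEN by $\Lambda$ units. The map $f_c$ always has a turning point at 0. A second one, at $z=c$, enters the invariant interval when $s_1$ exceeds $s^*$.

*Theorem 2:* Consider the tandem under Assumption 1, started as in Section 2. There is $\varepsilon>0$ with the following properties.

- (i) For $|s_1-s^*|<\varepsilon$, we have $L_T\to J(s_1)$ with probability 1, and $J$ is continuous. The system is chaotic: with probability 1, the derivative with respect to $t_0$ of the starting time of cycle $j$ grows exponentially in modulus with $j$.
- (ii) On $(s^*-\varepsilon,s^*]$, $J$ is a polynomial in $s_1$ of degree at most two.
- (iii) The set of $s_1\in(s^*,s^*+\varepsilon)$ at which $J$ has a finite derivative has Hausdorff dimension zero.

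The proof occupies the rest of this section.

### 3.3 Long-Run Averages

Let $N=\lceil\Lambda\rceil$ and

$$
\xi(c)=N-\Lambda c,\qquad \eta(c)=N+1-Kc .
$$

As $c\uparrow1$, the interval $[\xi,\eta]$ shrinks from the right to the point $N-\Lambda\in[0,1)$. We can therefore fix $c_1\in((N-1)/\Lambda,1)$ so that Lemma 1 applies on $[c_1,1]$ and, for $c_1\le c<1$, the interval $[\xi,\eta]$ lies in $(0,c)$ and contains no multiple of $1/\Lambda$.

Below, $c\in[c_1,1]$, constants $C$ do not depend on $c$, and the subscript $c$ is often dropped. Both $f_c(z)$ and $\varphi_c(z)$ are jointly Lipschitz in $(c,z)$.

Apart from the point $z=1$ when $c=1$, which plays no role, the first return of $f$ to $(0,1]$ takes $\tau_0(z)=\min\{\lfloor\Lambda z\rfloor+1,N\}$ steps and is given by

$$
G(z)=\begin{cases}\tau_0(z)-\Lambda z,&z\le c,\\ z+N-Kc,&z>c.\end{cases}
$$

For $c<1$ we have $G(c)=\xi$ and $G(1)=\eta$. We set $G'=-\Lambda$ on $(0,c]$ and $G'=1$ on $(c,1]$.

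Define $S=G$ on $(0,c]$ and $S=G^2$ on $(c,1]$. Then $S=f^{\tau}$, with $1\le\tau(z)\le2N$. Let

$$
Z=\{0,\,1/\Lambda,\dots,(N-1)/\Lambda,\,c,\,1\},
$$

and call the components of $[0,1]\setminus Z$ *branches*. On each branch, $\tau$ is constant and $S$ is affine with slope $-\Lambda$ and values in $(0,1)$.

Let $\mathcal L$ be the operator that transports densities under $S$. Let $\operatorname{Var}$ denote total variation on the circle $\mathbb R/\mathbb Z$, and let $\vartheta=3/\Lambda<1$. The next estimate is of Lasota–Yorke type; compare Lemma 3 of Keller et al. (2008).

*Lemma 2:* The map $S$ has an invariant probability density $\varrho\le C$ such that, for all $u$ of bounded variation,

$$
\Big\|\mathcal L^ku-\varrho\int u\Big\|_\infty\le C\vartheta^k\big(\operatorname{Var}u+\|u\|_1\big).\tag{7}
$$

For almost every $z\in(0,1]$, the averages $j^{-1}\sum_{i<j}\varphi_c(f^iz)$ converge to

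$$
\bar\varphi(c)=\frac{\int\big(\sum_{i<\tau}\varphi_c\circ f^i\big)\varrho}{\int\tau\varrho},\tag{8}
$$

and $\bar\varphi$ is continuous on $[c_1,1]$.

**Proof**: Modulo 1, $S$ is affine on each of $(0,c]$ and $(c,1]$. Restrict $u$ to these intervals and extend each restriction by zero to the line. Their variations sum to at most $\operatorname{Var}u+4\|u\|_\infty$. Transport by an affine map of slope $-\Lambda$ divides variation by $\Lambda$, and reduction modulo 1 does not increase it. Hence

$$
\operatorname{Var}\mathcal Lu\le(\operatorname{Var}u+4\|u\|_\infty)/\Lambda .
$$

If $\int u=0$, then $\|u\|_\infty\le\frac12\operatorname{Var}u$, so $\operatorname{Var}\mathcal Lu\le\vartheta\operatorname{Var}u$. Applying this to $\mathcal L1-1$ shows that $\mathcal L^k1$ converges to an invariant density $\varrho$ with $\operatorname{Var}\varrho\le C$. Applying it to $u-\varrho\int u$ gives (7).

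By (7), $\varrho\,dz$ is ergodic. The set $X$ on which the $S$-averages of a given bounded function fail to converge to its mean is invariant and $\varrho$-null. It is also Lebesgue-null, since $|X|=\int_X\mathcal L^k1\to\int_X\varrho$. Applying this to $\tau$ and to $\sum_{i<\tau}\varphi_c\circ f^i$ gives (8).

For either of these two functions $u_c$, the integral $\int u_c\varrho$ is the limit of $\int u_c\circ S^k\,dz$, uniformly in $c$. Each of the latter integrals is continuous in $c$ by dominated convergence. So $\bar\varphi$ is continuous. ∎

We next use the primitive of an infinite Birkhoff sum, an object studied by Grotta-Ragazzo and Smania (2021). Put

$$
\psi=\sum_{i<\tau}\big(\varphi_c\circ f^i-\bar\varphi(c)\big),\qquad \chi=\sum_{i<\tau_0}\big(\varphi_c\circ f^i-\bar\varphi(c)\big),\qquad H_c(z)=\int_0^z\chi,
$$

$$
\Psi_c(z)=\sum_{k\ge0}\int_0^1\big(\mathbf 1[v\le z]-z\big)\,\psi(S^kv)\,dv,\qquad 0\le z\le1 .
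$$

The function $\psi$ is bounded and is Lipschitz on each branch, uniformly in $c$. By (7), the series converges uniformly, and its terms are continuous in $(c,z)$. So $\Psi_c(z)$ is jointly continuous. It vanishes at 0 and 1, and we extend it to $\mathbb R$ with period 1. It satisfies a twisted cohomological equation, of the kind used by Baladi and Smania (2008).

*Lemma 3:* If $z$ and $z'$ lie in one branch, then

$$
\Psi(z')-\Psi(z)=\int_z^{z'}\psi-\frac{\Psi(Sz')-\Psi(Sz)}{\Lambda}.\tag{9}
$$

In particular,

$$
\Psi(z)+\Psi(-\Lambda z)/\Lambda=H(z),\qquad 0\le z\le c.\tag{10}
$$

If $c<1$ and $\gamma=\Psi(\xi)/\Lambda$, then for $0<z\le1$,

$$
\Psi(z)=H(z)-K\gamma\,\mathbf 1[z>c]+\frac{\Psi(Gz)}{G'(z)},\qquad\text{and}\qquad \Psi(\eta)=K\gamma-H(1).\tag{11}
$$

**Proof**: Since $\int\psi\varrho=0$, the series $\sigma=\sum_k\int_0^1\psi\circ S^k$ converges, and

$$
\Psi(z')-\Psi(z)=\sum_{k\ge0}\int_z^{z'}\psi\circ S^k-\sigma(z'-z).
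$$

Changing variables by $S$ in the terms with $k\ge1$ gives (9). On $(0,c]$ we have $\psi=\chi$, so (10) follows by continuity and periodicity.

On $(c,1]$ we have $\psi=\chi+\psi\circ G$ and $S=S\circ G$. Subtract (9) for $Gz,Gz'$ from (9) for $z,z'$. This shows that $\Psi(z)-\Psi(Gz)-H(z)$ is constant on $(c,1]$. Letting $z\downarrow c$ and using (10), we find that the constant is $-(1+1/\Lambda)\Psi(\xi)=-K\gamma$. Setting $z=1$ gives the last identity. ∎

### 3.4 Orbits of the Turning Points

We follow the orbits of $\xi$ and $\eta$ as $c$ varies, using parameter partitions as in Schnellmann (2011). A *cylinder of order $n$* is a maximal open subinterval of $(c_1,1)$ on which each of the points $S^k\xi$ and $S^k\eta$, $k<n$, stays in one branch.

For $\zeta\in\{\xi,\eta\}$, let $\zeta_k=G^k\zeta$ and $D_k=\prod_{i<k}G'(\zeta_i)$. Let $k(n)$ be the number of $G$-steps in the first $n$ steps of $S$. Then $\zeta_{k(n)}=S^n\zeta$ and $D_{k(n)}=(-\Lambda)^n$, and each value of $|D_k|$ occurs at most twice.

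On a cylinder of order $n$, the points $\zeta_k$ with $k\le k(n)$ are affine in $c$. Their derivatives satisfy $\zeta_{k+1}'=G'(\zeta_k)\zeta_k'-K\mathbf 1[\zeta_k>c]$. Hence $\zeta_k'=O(|D_k|)$ and

$$
\frac{d}{dc}S^n\zeta=-(-\Lambda)^nA_n^\zeta,\qquad A_n^\zeta=A_0^\zeta+K\sum_{k<k(n)}\frac{\mathbf 1[\zeta_k>c]}{D_k},\tag{12}
$$

where $A_0^\xi=\Lambda$ and $A_0^\eta=K$. Since $\zeta_0<c$, we have $|A_n^\zeta-A_0^\zeta|\le K/(K-2)$, and so $2<A_n^\zeta<2K$.

It follows by induction that there are finitely many cylinders of order $n$, that they cover all but finitely many parameters, and that each has length at most $\Lambda^{-n}$. Call $c$ *regular* if it belongs to a cylinder $I_n(c)$ of every order $n$. All but countably many parameters are regular.

Now iterate (11) along the orbit of $\zeta$. The terms containing $\gamma$ combine into the coefficient in (12):

$$
\gamma A_n^\zeta=F_n^\zeta+(-\Lambda)^{-n}\Psi(S^n\zeta),
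$$

where

$$
F_n^\xi=\sum_{k<k(n)}\frac{H(\xi_k)}{D_k},\qquad F_n^\eta=H(1)+\sum_{k<k(n)}\frac{H(\eta_k)}{D_k},
$$

and $D_k$ and $k(n)$ refer to the orbit concerned. Eliminating $\gamma$ gives the exact identity

$$
\frac{\Psi(S^n\xi)}{A_n^\xi}-\frac{\Psi(S^n\eta)}{A_n^\eta}=(-\Lambda)^n\left(\frac{F_n^\eta}{A_n^\eta}-\frac{F_n^\xi}{A_n^\xi}\right).\tag{13}
$$

*Lemma 4:* As $c\uparrow1$ through regular values, $A_n^\xi\to\Lambda$ and $A_n^\eta\to K$, uniformly in $n$.

**Proof**: We claim that, for each fixed $k$ and all $c$ close enough to 1,

$$
\zeta_k=e_k+(-\Lambda)^kA_0^\zeta(1-c)<c,
$$

with a constant $e_k\in[0,1]$. The formula holds for $k=0$ with $e_0=N-\Lambda$.

Suppose it holds for $k$. If $e_k<1$, then $\zeta_k<c$ for $c$ near 1. If $e_k=1$, then $\zeta_k\le1$ forces $\zeta_k=1-\Lambda^kA_0^\zeta(1-c)<c$. In both cases $\zeta_k$ stays in one branch for $c$ near 1, and applying $G$ gives the formula for $k+1$.

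Thus the first index that contributes to the sum in (12) tends to infinity. ∎

*Lemma 5:* The set $\mathcal E$ of regular $c$ for which $\Lambda^n|I_n(c)|\to0$ has Hausdorff dimension zero.

**Proof**: Fix a positive integer $M$ and a regular $c_0$, and let $Z^\circ=Z\setminus\{0,1\}$. In terms of one-sided limits, $S$ acts on $Z$ by

$$
(j/\Lambda)-\ \mapsto\ 0+,\qquad (j/\Lambda)+\ \mapsto\ 1-,\qquad 1-\ \mapsto\ S\eta,\qquad c-\ \mapsto\ \xi,\qquad c+\ \mapsto\ S\xi,
$$

where the second rule includes $j=0$. At $c_0$, none of these one-sided orbits returns to $Z^\circ$. So there are a neighborhood $W$ of $c_0$ and $\delta>0$ such that, for $c\in W$, the points of $Z$ are more than $2\delta$ apart, and every $z\notin Z$ within $\delta$ of $Z^\circ$ has its next $M$ iterates outside $Z$.

Call a cylinder $I\subset W$ of order $n$ *short* if $3K\Lambda^{n+M}|I|\le\delta$. For such an $I$ and $\zeta\in\{\xi,\eta\}$, consider the first $k\in[n,n+M)$, if any, for which $S^k\zeta$ meets $Z$ at some parameter in $I$. The function $S^k\zeta$ is affine on $I$. By (12), it meets a point of $Z^\circ$ at exactly one parameter and stays within $\delta$ of that point throughout $I$. So this orbit creates no other cut before time $n+M$. As there are two orbits, $I$ contains at most three cylinders of order $n+M$.

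For each $c\in\mathcal E\cap W$, there is $n_0$ such that $I_n(c)$ is short for all $n\ge n_0$. For every $m$, the parameters with a given $n_0$ are covered by $O(3^m)$ intervals of length at most $\Lambda^{-mM}$. Taking countable unions over $n_0$ and $W$ gives $\dim_H\mathcal E\le\log3/(M\log\Lambda)$. Let $M\to\infty$. ∎

### 3.5 Cost Derivatives

We show that a derivative of the cost would force a cancellation between the two turning points, and then that this cancellation is impossible. For real $x,y$ and $A,B\in[2,2K]$, define

$$
\Theta(u)=\frac{\Psi_c(x+Au)}{A}-\frac{\Psi_c(y+Bu)}{B}.\tag{14}
$$

Call $(c,A,B)$ *cancelling* if, for some $x$ and $y$, this function is Lipschitz on a nondegenerate interval.

We will use the following observation twice.

(O) Suppose that functions on a fixed interval are bounded by $C$ and have the form "affine, plus $C$-Lipschitz, plus uniformly $o(1)$". Then the slopes of their affine parts are bounded. Every uniform limit is Lipschitz, with a constant depending only on $C$ and the length of the interval.

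*Lemma 6:* Let $c_0\notin\mathcal E$ be regular, and suppose that $\bar\varphi$ is differentiable at $c_0$. Then $(c_0,A,B)$ is cancelling, where $A=\lim_nA_n^\xi(c_0)$ and $B=\lim_nA_n^\eta(c_0)$.

**Proof**: Substitute $c=c_0-(-\Lambda)^{-n}u$ in (13). Since $c_0\notin\mathcal E$, there are a subsequence of $n$ and a fixed nondegenerate compact interval $U$ such that $c\in I_n(c_0)$ for all $u\in U$. By (12),

$$
S^n\xi=x_n+A_n^\xi u,\qquad S^n\eta=y_n+A_n^\eta u .
$$

Along a further subsequence, $x_n\to x$ and $y_n\to y$. The left side of (13) then converges uniformly on $U$ to (14) with $c=c_0$. It remains to show that $(-\Lambda)^nF_n^\zeta$ has the form required in (O).

Write

$$
H_c(z)=\tilde H_c(z)-\big(\bar\varphi(c)-\bar\varphi(c_0)\big)\int_0^z\tau_0,\qquad \tilde H_c(z)=\int_0^z\tilde\chi_c,
$$

where $\tilde\chi_c$ is defined like $\chi$, with $\bar\varphi(c_0)$ in place of $\bar\varphi(c)$. We treat the two terms separately.

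1\. *The term $\tilde H$.* The intervals on which $\tau_0$ is constant do not depend on $c$, and on each of them $\tilde\chi_c(z)$ is jointly Lipschitz. For $k<k(n)$ and $c\in I_n(c_0)$, the point $\zeta_k(c)$ stays in one such interval and moves by $O(|D_k|\Lambda^{-n})$. So every difference quotient of $c\mapsto\tilde H_c(\zeta_k(c))/D_k$ on $I_n(c_0)$ equals

$$
\tilde\chi_{c_0}(\zeta_k(c_0))\,\zeta_k'/D_k+O\big(|D_k|\Lambda^{-n}+|D_k|^{-1}\big).
$$

The sum of the errors over $k<k(n)$ is bounded independently of $n$. Also, $\tilde H_c(1)$ is Lipschitz in $c$. Thus this part of $F_n^\zeta$ is affine plus $C$-Lipschitz in $c$. After multiplication by $(-\Lambda)^n$, it has the same form in $u$.

2\. *The remaining term.* It contributes $-(\bar\varphi(c)-\bar\varphi(c_0))Q_n(c)$ to $F_n^\zeta$. Here $Q_n$ equals $\sum_{k<k(n)}D_k^{-1}\int_0^{\zeta_k}\tau_0$, plus the constant $\int_0^1\tau_0$ when $\zeta=\eta$. It is bounded and varies by $O(n\Lambda^{-n})$ on $I_n(c_0)$. By differentiability,

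$$
(-\Lambda)^n\big(\bar\varphi(c)-\bar\varphi(c_0)\big)=-\bar\varphi'(c_0)u+o(1)
$$

uniformly on $U$. So the rescaled contribution is linear in $u$ up to $o(1)$.

The lemma now follows from (O). ∎

The next lemma uses the relation $K=\Lambda+1$ between the speeds of the two orbits.

*Lemma 7:* The triple $(1,\Lambda,K)$ is not cancelling.

**Proof**: Suppose that (14), with this triple, is Lipschitz on an open interval $U$. Here (10) holds on all of $[0,1]$, and $H$ is Lipschitz.

1\. *Enlarging the interval.* Call $u$ a *cut* if $x+\Lambda u$ or $y+Ku$ is an integer. If $U$ has no cut, shift $x$ and $y$ by integers so that both arguments lie in $(0,1)$. By (10), the function (14) for the pair $(-\Lambda x,-\Lambda y)$ is then Lipschitz on $-\Lambda U$.

An interval of length $\lambda$ has a subinterval without cuts of length at least $\min\{\lambda/3,1/(2K)\}$. This is clear if it has at most two cuts. Otherwise, among three consecutive cuts, two come from the same argument and are at least $1/K$ apart.

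Since $\Lambda>3$, we can alternate these two operations until $U$ has no cut and $|U|\ge1/(2K)$. We again arrange that both arguments lie in $(0,1)$.

2\. *Removing the second orbit.* Shifting $u$ by $1/(K\Lambda)$ shifts the first argument by $1/K$ and the second by $1/\Lambda$. By (10) and periodicity,

$$
\Psi(z+1/\Lambda)-\Psi(z)=H(z+1/\Lambda)-H(z),\qquad 0\le z\le1-1/\Lambda,
$$

and the right side is Lipschitz. Considering $\Theta(u+1/(K\Lambda))-\Theta(u)$, we conclude that the periodic function

$$
\Delta(z)=\Psi(z+1/K)-\Psi(z)
$$

is Lipschitz on an open interval $V\subset(0,1-1/K)$ with $|V|\ge(\Lambda-2)/(2K)$.

Since $-\Lambda/K=1/K-1$, equation (10) also gives

$$
\Delta(z)+\Delta(-\Lambda z)/\Lambda=H(z+1/K)-H(z),\qquad z\in V .
$$

So $\Delta$ is Lipschitz on $-\Lambda V$. As $\Lambda>4$, this interval is longer than $\Lambda/K=1-1/K$. Therefore $\Delta$ is Lipschitz near at least two of the points $1/K$, $2/K$, $3/K$.

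3\. *Comparing periodic cycles.* For $1\le j\le4$, the point $j/K$ lies inside a branch and is fixed by $S$, with $\tau=j$. Let $d_j(h)=(\Psi(j/K+h)-\Psi(j/K))/h$. By (9),

$$
d_j(h)=d_j(-\Lambda h)+\psi(j/K)+O(|h|).
$$

Hence $d_j((-\Lambda)^{-m}h_0)=m\,\psi(j/K)+O(1)$ for a fixed small $h_0\neq0$. If $\Delta$ is Lipschitz near $j/K$, then $d_{j+1}-d_j$ is bounded near 0, so $\psi((j+1)/K)=\psi(j/K)$. By step 2, this equality holds for at least two values $j\in\{1,2,3\}$.

On the other hand, (6) gives $\varphi_1(z)=C_0+C_1z^++C_2(z^+)^2+C_3z^-$, with

$$
C_2=-\tfrac12w_2K\Lambda\alpha_2(a^*)^2,\qquad C_3=w_1qRa^* .
$$

The $f$-orbit of $j/K$ consists of the points $j/K-i$, $0\le i<j$. Therefore

$$
\psi(j/K)=j\big(C_0-\bar\varphi(1)\big)+C_1\frac jK+C_2\frac{j^2}{K^2}+C_3\,j(j-1)\frac{K-2}{2K}.
$$

The coefficient of $j^2$ is $\frac{a^*}{2K}\big(w_1qR(K-2)-w_2\Lambda\alpha_2a^*\big)$, which is nonzero by Assumption 1(d). So $\psi((j+1)/K)-\psi(j/K)$ vanishes for at most one $j$, a contradiction. ∎

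*Lemma 8:* No triple $(c,A,B)$ with $c\le1$ that is sufficiently close to $(1,\Lambda,K)$ is cancelling.

**Proof**: We first show that there are constants $\delta$ and $C$ such that every cancelling triple admits $x,y$ for which (14) is $C$-Lipschitz on $[-\delta,\delta]$.

Let $\Theta$ be Lipschitz on a bounded interval $U$, and let $u$ be uniform on $U$. Arguments of $S$ are taken modulo 1. By (7), the densities of $S^k(x+Au)$ and $S^k(y+Bu)$ are at most $C+C_U\vartheta^k$, where only $C_U$ depends on $U$.

Call $u$ *$m$-good* if, for all $k<m$, both points are farther than $2K\delta\Lambda^{k-m}$ from $Z$. Since $Z$ has at most $N+2$ points, the probability that $u$ is not $m$-good is at most $C\delta+o(1)$ as $m\to\infty$. Fix $\delta$ so that $C\delta\le1/2$. Then a set of $u$ of positive measure is $m$-good for infinitely many $m$. Choose an interior point $u_0$ in this set at which $\Theta$ is differentiable.

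For such $m$, for $z=x+Au_0$ and for $|v|\le\delta$, we can apply (9) $m$ times to obtain

$$
\frac{\Psi(z+A(-\Lambda)^{-m}v)-\Psi(z)}{A(-\Lambda)^{-m}}
=\int_0^v\sum_{k<m}\psi\big(S^kz+A(-\Lambda)^{k-m}v'\big)\,dv'+\frac{\Psi(S^mz+Av)-\Psi(S^mz)}{A}.
$$

The integrand has oscillation at most $C$, because $\psi$ is uniformly Lipschitz on branches. Subtract the corresponding identity for $y+Bu_0$. The left side becomes $\Theta'(u_0)v+o(1)$, uniformly in $v$.

So the function (14) for the pair $(S^m(x+Au_0),S^m(y+Bu_0))$ has the form required in (O) on $[-\delta,\delta]$. Passing to a subsequence along which these pairs converge proves the claim.

Now suppose that cancelling triples converge to $(1,\Lambda,K)$. Take the pairs $(x,y)$ given by the claim, and a subsequence along which they converge modulo 1. By joint continuity of $\Psi_c(z)$, the limiting function (14) is $C$-Lipschitz on $[-\delta,\delta]$. This contradicts Lemma 7. ∎

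**Proof of Theorem 2**: By Lemma 1, cycle $j$ starts at time $j\nu P+af_c^j(t_0/a)$. For $s_1\ge s^*$ close to $s^*$, Lemma 2 therefore gives $L_T\to\bar\varphi(c)/(\nu P)$ with probability 1. By bounded convergence, this limit is $J$, and it is continuous.

For $s_1\le s^*$ we have $c\ge1$, so $f_c=f_1$ on $[2-K,1]$. In this range, (6) is a polynomial in $s_1$ of degree at most two, whose coefficients are fixed Lipschitz functions of $z$. Averaging these coefficients as in (8), with the map $f_1$, proves convergence, continuity at $s^*$, and (ii).

Each step of $S$ takes at most $2N$ cycles and multiplies derivatives by $-\Lambda$, and $|f'|\ge1$ wherever it exists. So $|(f^j)'|\ge\Lambda^{\lfloor j/(2N)\rfloor}$ outside a countable set. This completes (i).

Finally, let $c_0<1$ be close to 1, regular, and outside $\mathcal E$. If $\bar\varphi$ were differentiable at $c_0$, Lemmas 4 and 6 would give a cancelling triple close to $(1,\Lambda,K)$, contrary to Lemma 8. So the points of differentiability near 1 lie in the union of $\mathcal E$ and a countable set. Lemma 5 and the smooth change of variable $s_1\mapsto c$ give (iii). ∎

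The theorem also has consequences for the finite-horizon cost that an IPA algorithm optimizes.

*Corollary 1:* In the setting of Theorem 2, let $I$ be any open subinterval of $(s^*,s^*+\varepsilon)$. For every $T$, the cost $J_T$ is Lipschitz on $I$, and $E[dL_T/ds_1]=dJ_T/ds_1$ for almost every $s_1\in I$. Nevertheless,

$$
\lim_{T\to\infty}\int_I\left|E\left[\frac{dL_T}{ds_1}\right]\right|ds_1=\infty .
$$

Moreover, as functions of $s_1$, $J$ has a local minimum in $I$, and the number of local minima of $J_T$ in $I$ tends to infinity with $T$.

**Proof**: By Lemma 1, each switching time is a continuous piecewise affine function of $(s_1,t_0)$, and boundedly many switches occur within the horizon. The queue contents are Lipschitz in the switching times. So $L_T$ is Lipschitz in $s_1$, uniformly in $t_0$. Fubini's theorem and dominated convergence give the first assertion.

The displayed integral is thus the total variation of $J_T$ on $I$. The variation of $J$ on $I$ is infinite, since otherwise $J$ would be differentiable almost everywhere. Variation is lower semicontinuous under pointwise convergence, so the integral diverges.

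For the same reason, $J$ is monotone on no subinterval of $I$, and hence quasi-concave on none. Every subinterval therefore contains $s<s'<s''$ with $J(s')<\min\{J(s),J(s'')\}$. The same inequality holds for $J_T$ when $T$ is large. Both functions then have a local minimum in $(s,s'')$. Apply this to arbitrarily many disjoint subintervals. ∎

## 4. Numerical Example

We check the hypotheses on one instance. Rates are in vehicles per second, times are in seconds, and $w_1=w_2=1$.

| | External arrival rates | $(h_1,h_2)$ | Main GREEN | Side GREEN | $(s_1,s_2)$ |
|---|---|---|---|---|---|
| Upstream | main $2/3$, side $1/6$ | $(1,1)$ | $[10,30]$ | $[10,30]$ | $(4,2)$ |
| Downstream | side $1/6$ | $(1.5,1)$ | $[10,90]$ | $[14,30]$ | $(s_1,13)$ |

Upstream, $(k_1,k_2)=(2,1/5)$ and $(\hat g_1,\hat g_2)=(12,10)$. Case (iii) of Theorem 1 applies with $n=1$. From every initial state, the light locks onto GREENs of 20 and 10 seconds. Thus $P=30$, $R=10$ and $q=1$.

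Downstream, $K=6$, $\Lambda=5$ and $\ell=2$. With $\nu=3$ we obtain $a^*=1.2$ and $b^*=s^*=5.2$. Assumption 1 reads:

- (a) $6>5$, $\;0<1.2<10$, and $4.8<5.2$.
- (b) $25.6<30$ and $10.4<70$.
- (c) $15.2<30$ and $76<78$.
- (d) $40\ne1$.

All upstream and downstream conditions are strict, so they survive small changes of every parameter.

For $s_1$ just below 5.2, the map $S$ is $z\mapsto-5z \bmod 1$, and $\varrho=1$. The long-run averages per cycle of $z^+$, $(z^+)^2$ and $z^-$ are $1/6$, $1/9$ and $1$. Substitution in (6) gives

$$
J(s_1)=\frac{1.5\,s_1^2+60(s_1-5)-7.5(s_1-5)^2+607.5}{90}.
$$

By Theorem 2, this parabola is continued beyond $s_1=5.2$ by a continuous function which, on some interval, is differentiable at most on a set of dimension zero.

## 5. Conclusion

Under constant demand and condition (2), one quasi-dynamic traffic light reaches a periodic cycle in finite time. Its platoons can make a second light chaotic. Under Assumption 1, the long-run cost of the second light changes at an explicit threshold from a polynomial to a function that is differentiable almost nowhere on an adjacent interval. Finite-horizon unbiasedness of IPA therefore does not guarantee that a network of these controllers has a long-run gradient to estimate.

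The result has several limits. The length of the interval in Theorem 2 comes from a compactness argument and is not explicit. We have not determined whether the exceptional set is empty. The local minima are minima in $s_1$ with $s_2$ fixed, since (6) gives $\partial J/\partial s_2=w_2$ throughout this regime. Finally, the arrival rates are deterministic. How much random variation in the arrivals is needed to restore a usable gradient remains open.
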